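# A Sharp Threshold for the Subpopulation Size in Joint Estimation of Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many subpopulations are needed to recover the common graph of heterogeneous Gaussian graphical models when each subpopulation supplies only $m$ observations, fewer than the maximum degree $d$. Edge values may vary arbitrarily across subpopulations, and the covariance eigenvalues lie in $[1,\kappa]$. We show that there is a sharp transition at
$$m_*=\frac{\log d}{\log(1/\rho)},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
With $p$ variables and $m\sim\alpha m_*$, the necessary and sufficient number of subpopulations is $\exp(d^{1-\alpha+o(1)})\log p$ for $\alpha<1$, and $d^{\Theta(\log d)}\log p$ for $\alpha>1$. The location of the transition does not depend on the edge strength, provided that the strength is polynomial in $1/d$. For larger $m$ we find the exact leading constant in the exponent. As a consequence, polynomially many subpopulations suffice if and only if $m$ is at least of order $d$.

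## 1 Introduction

The zeros of a Gaussian precision matrix encode conditional independence, and a sparse zero pattern can be learned from a sample whose size is logarithmic in the number of variables $p$ (Meinshausen and Bühlmann, 2006; Ravikumar et al., 2011). In many applications the sample is spread over subpopulations, such as tumor subtypes, individuals or time windows. Their networks have common edges, but the values on those edges differ.

Joint estimation aims to exploit this common structure. Guo et al. (2011) and Danaher et al. (2014) coupled the subpopulations through hierarchical, fused and group penalties. Saegusa and Shojaie (2016) used the Laplacian of a network of subpopulations, and Bhowal et al. (2026) give a recent treatment of shared supports. Saegusa and Shojaie emphasized that their rates depend on the total sample size, whereas separate estimation is limited by the smallest subpopulation. This raises a basic question: to what extent can many small subpopulations replace a few large ones?

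Existing guarantees leave this question open. The conditions of Saegusa and Shojaie, who estimate every individual matrix, require at least of order $\log p$ observations in each subpopulation. So do those of Honorio et al. (2012) and Ma and Michailidis (2016). Tran et al. (2020) estimate only the common graph, in essentially the model used here, and assume that each subpopulation has more than $3d$ observations, where $d$ is the maximum degree. Zhang et al. (2021) allow very small subpopulations. They assume, however, that the average covariance is close to the inverse of one sparse matrix, so that the data can be pooled. Without such an assumption, pooling creates spurious edges. With fewer than $d$ observations, one also cannot regress a variable on its neighbors within a subpopulation.

In this paper we determine the cost of this regime. Let each subpopulation have $m$ observations, let $\beta$ be the minimum root mean square edge strength, and put
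$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad m_*=\frac{\log d}{\log(1/\rho)},\qquad D=\left\lceil\frac{\log(8/\beta)}{\log(1/\rho)}\right\rceil .\tag{1}$$
For fixed $\kappa$ and $\beta$ polynomial in $1/d$, our results are as follows.

| Subpopulation size | Number of subpopulations needed, divided by $\log p$ |
|---|---|
| $m\sim\alpha m_*$, $\alpha<1$ | $\exp(d^{1-\alpha+o(1)})$ |
| $m\sim\alpha m_*$, $\alpha>1$ | $d^{\Theta(\log d)}$ |
| $2D\le m=o(d)$ | $(d/m)^{(2+o(1))D}$ |
| $m\gtrsim d$ | at most $d^{O(1)}$ |

The strongest signal compatible with degree $d$ is $\beta\asymp d^{-1/2}$. In that case $2D=m_*+O(1)$, so the exact exponent applies from the transition onward.

Section 2 presents the model and the estimator, and Section 3 states the upper and lower bounds. Section 4 discusses open questions. All proofs are in the Appendix.

## 2 Model and Estimator

### 2.1 Problem Setup

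For $k=1,\dots,K$ we observe $m\ge2$ independent vectors from $N_p(0,\Sigma^{(k)})$, independently across $k$. Write $\Omega^{(k)}=(\Sigma^{(k)})^{-1}=(\omega^{(k)}_{ij})$. The target is the common graph
$$E=\{ij:\ i\ne j,\ \omega^{(k)}_{ij}\neq0\text{ for some }k\},$$
and $\mathcal N(i)$ denotes the neighborhood of $i$ in $E$. The matrices are deterministic. An edge may change sign, or vanish, from one subpopulation to another.

### 2.2 The Estimator

Fix distinct $i,j$ and a set $S$ of $s\le2d$ other variables. Within one subpopulation, let $Y_l=(Y_{l1},Y_{l2})$ be coordinates $i,j$ of the $l$th observation, and let $Z_l$ be its coordinates in $S$. From these data we compute a statistic $U$ that measures conditional dependence. Given tuning parameters $t$ and $V$, we replace $U$ by zero when $|U|>2V/t$, and average over subpopulations to obtain $\bar U(i,j,S)$. The estimate is
$$\hat E=\Big\{ij:\ i<j,\ \min_{|S|\le d}\ \max_{|S'|\le d}\ \bar U(i,j,S\cup S')>2t\Big\}.\tag{2}$$

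We use two choices of $U$. With $T_n$ the Chebyshev polynomial, both are built from
$$\mathcal T_n(z)=T_n\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)\Big/\,T_n\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
This polynomial equals $1$ at zero, has all its roots in $[1,\kappa]$, and satisfies $|\mathcal T_n|\le2\rho^n$ on that interval.

**The extrapolation statistic.** Let
$$f(z)=\{1-\mathcal T_{m-1}'(0)z\}\,\mathcal T_{m-1}(z),\tag{3}$$
so that $f(0)=1$ and $f'(0)=0$. For small complex $u\neq0$, let $\zeta_1,\dots,\zeta_m$ be the roots of $P_u=1-uf$, and set
$$U(u)=(1-u)^{2-s/2}\exp\Big(\sum_{l=1}^m\frac{\|Z_l\|^2}{2\zeta_l}\Big)\sum_{l\ne l'}\frac{(1-\zeta_{l'}/\zeta_l)\,Y_{l1}Y_{l2}Y_{l'1}Y_{l'2}}{\zeta_lP_u'(\zeta_l)\,\zeta_{l'}P_u'(\zeta_{l'})}.\tag{4}$$
We interpolate $U(u)$ by a polynomial of degree less than $N$ at the points $u_0e^{2\pi\mathrm i n/N}$, $n=1,\dots,N$. The statistic $U$ is the real part of this polynomial at $u=1$. The values of $N$ and $u_0$, and a simpler $f$ for bounded $m$, are given in the Appendix.

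To see the purpose of (4), let $\gamma$ be the conditional covariance of $Y_{l1}$ and $Y_{l2}$ given $Z_l$, and let $\lambda_a$ be the eigenvalues of $\operatorname{Cov}(Z_l)$. Lemma 2 shows that the mean of $U(u)$ continues analytically to $u=1$, where it equals
$$\gamma^2\prod_{a=1}^s\{1-f(\lambda_a)\}^{-1/2}.\tag{5}$$
Informally, the double root of $P_1$ at zero conditions two observations on $Z=0$. This isolates $\gamma^2$, but it gives the subpopulations exponentially unequal weights. The other $m-2$ observations flatten those weights to $\exp\{O(md\rho^m)\}$.

**The polynomial statistic.** Suppose $m\ge2D$, and let $q(z)=\{1-\mathcal T_D(z)\}/z$. Let $X_l=(Y_l,Z_l)$ have covariance $\Sigma$. An unbiased estimate of $(\Sigma^n)_{12}$ is the average of $(X_{l_1}X_{l_1}^T\cdots X_{l_n}X_{l_n}^T)_{12}$ over all ordered tuples of distinct indices. By linearity we obtain an unbiased estimate of $q(\Sigma)_{12}$. The statistic $U$ is the product of two such estimates, computed from disjoint sets of $\lfloor m/2\rfloor$ observations.

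### 2.3 Connections to Other Estimators

Testing a candidate neighborhood against all small additions, as in (2), is an idea of Misra et al. (2020). The polynomial statistic adapts the method of Kong and Valiant (2018), who combined such products with Chebyshev approximation to estimate a residual variance in one population. Their variance bound loses a factor $n^{O(n)}$ at degree $n$. Lemma 3 removes this loss for Gaussian data, which is needed when $m$ is proportional to $d$.

The polynomial statistic needs more observations per subpopulation as the edges become weaker. The extrapolation statistic does not, since (5) vanishes exactly when $\gamma=0$. Analytic extrapolation has been used for other problems, such as population recovery (Polyanskiy et al., 2017). To our knowledge, the statistic (4) is new.

## 3 Theoretical Properties

We work under three conditions.

**Condition 1 (Bounded spectrum).** The eigenvalues of every $\Sigma^{(k)}$ lie in $[1,\kappa]$, where $\kappa>1$ is fixed.

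**Condition 2 (Degree and edge strength).** The graph $E$ has maximum degree at most $d$, and $K^{-1}\sum_k(\omega_{ij}^{(k)})^2\ge\beta^2$ for all $ij\in E$.

**Condition 3 (Scaling).** For a fixed $a_0>1/2$, we have $d\ge d_0$, $p\ge d^2$ and $d^{-a_0}\le\beta\le c_0d^{-1/2}$.

Here $c_0$ is sufficiently small and $d_0$ is sufficiently large. These and all constants $c,C>0$ depend only on $\kappa$ and $a_0$. The upper restriction on $\beta$ is mild: since $\|\Omega^{(k)}\|_2\le1$, a node of degree $d$ forces $\beta\le d^{-1/2}$. No irrepresentability condition is imposed.

Let $K^*(m)$ be the smallest integer such that, for every $K\ge K^*(m)$, some estimator recovers $E$ with probability at least $3/4$ under all models satisfying Conditions 1 and 2. The estimator may use $\kappa$, $d$ and $\beta$. Put
$$\mathcal L(m)=\log\{K^*(m)/\log p\}.$$
This function is nonincreasing, because observations can be discarded.

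### 3.1 The Critical Subpopulation Size

**Theorem 1.** *Suppose Condition 3 holds.*

*(i) If $2\le m\le m_*-8\log\log d/\log(1/\rho)$, then*
$$\frac cm\,d\rho^m\ \le\ \mathcal L(m)\ \le\ Cm^3\,d\rho^m .$$
*The upper bound holds for all $2\le m\le m_*$.*

*(ii) If $0<\epsilon\le1$, $m\ge(1+\epsilon)m_*$ and $d$ is large enough in terms of $\epsilon$, then $\mathcal L(m)\le C\epsilon^{-1}\log^2d$.*

Up to powers of $m$, the logarithm of the required number of subpopulations therefore decays geometrically in $m$. The ratio $\rho$ is the classical convergence factor of the conjugate gradient method. The theorem also locates the transition closely: $\mathcal L(m)$ is bounded by a power of $\log d$ if and only if $m\ge m_*-O(\log\log d)$.

The lower bound holds for all estimators. It uses randomly rotated covariance matrices, as do related single-population bounds (see Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Our setting requires two priors whose sampling laws agree with far greater accuracy, up to an error exponentially small in $d\rho^m/m$. We construct them from a determinant identity that holds because there are only $m$ observations. The construction borrows from the mean value theorem of Ásgeirsson (1937) and from the convolution cutoffs in Hörmander (1983, Section 1.3).

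### 3.2 The Exact Exponent for Larger Subpopulations

**Theorem 2.** *Suppose Condition 3 holds.*

*(i) If $2\le m\le cd$, then $\mathcal L(m)\ge(2D-C\log\log d)\log(d/m)-C\log d$.*

*(ii) If $2D\le m\le d$, then $\mathcal L(m)\le2D\log(d/m)+C\log d$.*

Under Condition 3 we have $D\asymp\log d$, so the two bounds have the same leading term whenever $2D\le m=o(d)$. Part (ii) gives a polynomial guarantee when $m$ is any fixed fraction of $d$, compared with the requirement $m>3d$ of Tran et al. (2020). Part (i) shows that the order $d$ cannot be lowered.

### 3.3 Additional Results

Substituting $\rho^{m_*}=1/d$ into the two theorems gives the table in the Introduction.

**Corollary 1.** *Let $d\to\infty$ under Condition 3.*

*(i) If $m/m_*\to\alpha\in[0,1)$, then $\mathcal L(m)=d^{1-\alpha+o(1)}$.*

*(ii) If $m/m_*\to\alpha\in(1,\infty)$, then $\mathcal L(m)\asymp\log^2d$.*

*(iii) If $2D\le m=o(d)$, then $\mathcal L(m)\sim2D\log(d/m)$.*

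*(iv) $K^*(m)\le d^{O(1)}\log p$ if and only if $\liminf m/d>0$.*

If all subpopulations are identical, a total of $O(d\beta^{-2}\log p)$ observations suffices, however they are grouped (Misra et al., 2020). The superpolynomial costs above are thus due to heterogeneity. They persist for every fixed $\kappa>1$, although the precision matrices then differ by at most $1-1/\kappa$ in spectral norm. Similarity of this kind lowers the threshold, to about $\log d/\log\{4/(\kappa-1)\}$ for $\kappa$ near one, but does not remove it.

Unknown subpopulation means cost one observation. Orthonormal contrasts turn $m+1$ observations into $m$ centered ones. Conversely, under increasingly diffuse Gaussian priors on the means, the law of the sample means ceases to depend on the covariances.

## 4 Discussion

The common graph is a structural parameter in the presence of many incidental parameters, in the sense of Neyman and Scott (1948). We have shown that the cost of eliminating these parameters changes at two subpopulation sizes. It drops from stretched exponential to quasi-polynomial at $m_*$, and becomes polynomial at order $d$. Below order $d$, the total sample size is a poor measure of the available information.

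Several questions remain. The bounds in Theorem 1(i) differ by a factor of order $m^4$, and we have not identified the leading constant for $m_*<m<2D$. The estimator (2) searches over $p^{O(d)}$ sets, so our results concern statistical limits only. It would also be useful to know how the threshold moves when the precision matrices vary smoothly over a subpopulation network, as in Saegusa and Shojaie (2016).

## 5 Appendix: Proofs and Technical Details

For a signed measure, $\|\cdot\|$ denotes the total variation norm.

### 5.1 Upper Bounds

Call $(i,j,S)$ *complete* if $\mathcal N(i)\subset S\cup\{j\}$. In that case, with $I=S\cup\{i,j\}$, every subpopulation satisfies $\Sigma_{II}\Omega_{Ii}=e_i$. Hence the $(i,j)$ entry of $(\Sigma_{II})^{-1}$ is $\omega_{ij}$. The conditional covariance matrix $\Gamma$ of $Y_l$ given $Z_l$ is the inverse of a principal $2\times2$ block of $(\Sigma_{II})^{-1}$. Therefore
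$$\gamma=-\omega_{ij}\det\Gamma,\qquad 1\le\det\Gamma\le\kappa^2.\tag{6}$$

**Lemma 1.** *Suppose that $\mathbb EU^2\le V$ in all cases, where $V\ge t^2$. Suppose also that, for complete triples, the average of $\mathbb EU$ over subpopulations is at most $t$ if $ij\notin E$ and at least $3t$ if $ij\in E$. Then $\mathcal L(m)\le\log(CdV/t^2)$.*

*Proof.* Truncation changes each mean by at most $t/2$. By Bernstein's inequality, $\bar U$ deviates from its mean by $t/2$ or more with probability at most $2\exp\{-Kt^2/(14V)\}$. There are at most $p^{2d+2}$ triples. For $K\ge CdVt^{-2}\log p$, no such deviation occurs, with probability at least $3/4$.

On this event $\hat E=E$. Indeed, if $ij\notin E$, the choice $S=\mathcal N(i)$ in (2) gives a complete triple for every $S'$. If $ij\in E$, the choice $S'=\mathcal N(i)\setminus\{j\}$ gives one for every $S$. ∎

Regress $Y_{l1}$ and $Y_{l2}$ on the standardized principal components of $Z_l$, and let $w_a$ be the product of the two coefficients of component $a$. The Cauchy–Schwarz inequality gives $|\gamma|+\sum_a|w_a|\le\kappa$.

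**Lemma 2.** *Let $f$ have degree $m$, leading coefficient $f_m$ and all roots in $[-\kappa,\kappa]$, with $f(0)=1$ and $f'(0)=0$. Let $H\ge9\kappa$ and $|u|=u_0=1/(|f_m|H^m)$. Then $P_u$ has simple roots, $\|U(u)\|_{L^2}\le Ce^{Cmd/H}$, and $\mathbb EU(u)=F(u)$, where*
$$F(u)=\prod_aP_u(\lambda_a)^{-1/2}\bigg[\Big(\gamma+(1-u)\sum_a\frac{w_a}{P_u(\lambda_a)}\Big)^2+u(1-u)\Big(\sum_a\frac{w_a\{1-f(\lambda_a)\}}{\lambda_aP_u(\lambda_a)}\Big)\Big(\sum_a\frac{w_a\lambda_a}{P_u(\lambda_a)}\Big)\bigg].$$

*Proof.* Let $x_1,\dots,x_m$ be the roots of $f$. Since $|f_m|\ge\kappa^{-m}$, we have $u_0\le(\kappa/H)^m$. A root $\zeta$ of $P_u$ satisfies $\prod_n|\zeta-x_n|=H^m$, so $H-\kappa\le|\zeta|\le H+\kappa$. Moreover,
$$-\zeta P_u'(\zeta)=\sum_n(1-x_n/\zeta)^{-1}$$
has real part at least $m/2$. Thus the roots are simple, and the coefficients in the double sum in (4) have total modulus at most $12$. The prefactor is at most $Ce^{Cd/H}$ in modulus. The exponential has $L^4$ norm at most $\{1-4\kappa/(H-\kappa)\}^{-ms/8}\le e^{Cmd/H}$. Hölder's inequality now gives the $L^2$ bound.

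Let $W=\gamma\delta_0+\sum_aw_a\delta_{\lambda_a}$. Gaussian integration gives
$$\mathbb Ee^{\|Z_l\|^2/(2\zeta)}=\prod_a(1-\lambda_a/\zeta)^{-1/2},\qquad \frac{\mathbb E\,Y_{l1}Y_{l2}e^{\|Z_l\|^2/(2\zeta)}}{\mathbb Ee^{\|Z_l\|^2/(2\zeta)}}=\int\frac{\zeta\,dW(z)}{\zeta-z}.$$
We also have $\sum_l\log(1-z/\zeta_l)=\log P_u(z)-\log(1-u)$ for $|z|\le\kappa$, with principal branches. This holds because both sides are analytic there, have the same exponential, and vanish at zero.

Define $Q(z,z')=1-u+uz'\{1-f(z)\}/z$. This polynomial has degree less than $m$ in each variable, and $Q(\zeta_l,\zeta_{l'})=(1-u)(1-\zeta_{l'}/\zeta_l)$, which vanishes for $l=l'$. Partial fractions in both variables give
$$\frac{Q(z,z')}{P_u(z)P_u(z')}=\sum_{l\ne l'}\frac{Q(\zeta_l,\zeta_{l'})}{P_u'(\zeta_l)P_u'(\zeta_{l'})(\zeta_l-z)(\zeta_{l'}-z')}.$$
By independence of the observations,
$$\mathbb EU(u)=(1-u)\prod_aP_u(\lambda_a)^{-1/2}\iint\frac{Q(z,z')}{P_u(z)P_u(z')}\,dW(z)\,dW(z').$$
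This equals $F(u)$, because $P_u(0)=1-u$ and $\{1-f(z)\}/z$ vanishes at zero. ∎

**Proof of the upper bounds in Theorem 1.** Choose $m_0=m_0(\kappa)\ge2$ such that $2\kappa m\rho^{m-1}\le1/2$ for all $m\ge m_0$. For $m\ge m_0$, use (3) and put $\eta=2\kappa m\rho^{m-1}$. For $m<m_0$, keep two observations, use $f(z)=1-z^2/\kappa^2$, and put $\eta=1-\kappa^{-2}$.

Since $1/\kappa\le-\mathcal T_{m-1}'(0)\le m-1$, both choices satisfy the assumptions of Lemma 2, with $|f_m|\le m$. On $[1,\kappa]$ they satisfy
$$|f|\le\eta\le\eta_0:=\max(1/2,\,1-\kappa^{-2}),\qquad \eta\asymp m\rho^m .$$
The function $F$ is analytic for $|u|<1/\eta$, and $F(1)$ is given by (5). In particular $F(1)\ge\gamma^2e^{-C_1d\eta}$, and $F(1)=0$ if $\gamma=0$. Set $t=\beta^2e^{-C_1d\eta}/4$.

Suppose $\eta_0^{-1/2}\le R\le\eta_0^{1/2}/\eta$. On $|u|=R$ we have $|F(u)|\le CR^2e^{Cd\eta R}$. Hermite's interpolation formula yields
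$$|\mathbb EU-F(1)|\le\bigg|\frac1{2\pi}\oint_{|u|=R}\frac{(1-u_0^N)F(u)}{(u^N-u_0^N)(u-1)}\,du\bigg|\le CR^{2-N}e^{Cd\eta R}.\tag{7}$$
The interpolation weight of a node $u$ is $N^{-1}\sum_{n=0}^{N-1}u^{-n}$. The weights therefore have total modulus at most $u_0^{-N}\le(mH^m)^N$. With $H=9\kappa(1+d/N)$, Lemma 2 lets us take $\log V=CNm\log(e+d/N)$. If the right side of (7) is at most $t$, then (6) and Lemma 1 give
$$\mathcal L(m)\le CNm\log(e+d/N)+Cd\eta+C\log d.\tag{8}$$

For $m\le m_*$ we have $d\eta\ge c\log d$. We may then take $R=\eta_0^{-1/2}$ and $N=\lceil C_2d\eta\rceil$ with $C_2$ large. Since $\log(e+d/N)\le Cm$, the bound (8) is at most $Cm^3d\rho^m$.

For part (ii), we may assume $m=\lceil(1+\epsilon)m_*\rceil$, so that $d\eta\le Cd^{-\epsilon}\log d$. Take $R=d^{\epsilon/2}$. Then $d\eta R\le1$ for large $d$, and $N=\lceil C_2/\epsilon\rceil$ makes (7) at most $t$. The bound (8) is now at most $C\epsilon^{-1}\log^2d$. ∎

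The next lemma is used in both parts of Theorem 2, with the roles of $m$ and $d$ exchanged.

**Lemma 3.** *Let $g_1,\dots,g_n$ be independent $N(0,I_r)$ vectors and put $\Xi_l=g_lg_l^T-I$. Let $x,y$ be unit vectors, let $\|M_a\|_2\le1$, and let $1\le k\le n$. The average of*
$$x^T\Xi_{l_1}M_1\Xi_{l_2}\cdots M_{k-1}\Xi_{l_k}y$$
*over ordered tuples of distinct indices has second moment at most $\{2e(r+2k)/n\}^k$.*

*Proof.* With $M_k=yx^T$, the summand is $\operatorname{tr}(\Xi_{l_1}M_1\cdots\Xi_{l_k}M_k)$. Two summands are uncorrelated unless they use the same set of indices.

Consider the $2k$ row and column positions of the factors $\Xi$. Let the matching $\mathfrak m_0$ join the two positions of each factor, and let $\mathfrak m_1$ join positions linked by an $M_a$. Their union is a single cycle. Now use $\mathbb E\,\Xi_{ab}\Xi_{a'b'}=\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'}$. The second moment becomes $(n-k)!/n!$ times a sum over the permutations $\sigma$ of positions that preserve $\mathfrak m_0$. Each term is a product of traces of contractions, one for each cycle of $\mathfrak m_1\cup\sigma\mathfrak m_1$. Each trace has modulus at most $r$.

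A permutation preserving both matchings is determined by the image of one position. Hence each matching arises as $\sigma\mathfrak m_1$ at most $2k$ times. By Wick's formula, the sum of $r^{\#\mathrm{cycles}(\mathfrak m_1\cup\mathfrak m)}$ over all perfect matchings $\mathfrak m$ is $\mathbb E\|g_1\|^{2k}\le(r+2k)^k$. Finally, $2k\le2^k$ and $n!/(n-k)!\ge(n/e)^k$. ∎

**Proof of Theorem 2(ii).** On $[1,\kappa]$ we have $|q(z)-1/z|\le2\rho^D\le\beta/4$. For a complete triple, $\mathbb EU$ is thus the square of a number within $\beta/4$ of $\omega_{ij}^{(k)}$. Its average is at most $t=\beta^2/16$ for a non-edge. For an edge it is at least $9t$, by the triangle inequality in $\ell_2$.

Write $X_lX_l^T=\Sigma^{1/2}(I+\Xi_l)\Sigma^{1/2}$. A product of $n<D$ such factors expands into $2^n$ terms. One is deterministic, and the others have the form in Lemma 3, each with a scalar factor at most $\kappa^n$. The coefficients of $q$ have total modulus at most $2^D$. Since $r\le2d+2$ and $2D\le m\le d$, each of the two independent factors of $U$ has second moment at most $(Cd/m)^D$. Apply Lemma 1 with $V=(Cd/m)^{2D}$. ∎

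### 5.2 A Family of Models for the Lower Bounds

We construct a block of $d+1$ variables $(Y,Z)$, where $Y$ has dimension two and $Z$ has dimension $s=d-1$. Fix $2\le J\le C\log d$ and set
$$z_*=\frac{\kappa+1}2,\qquad g=\frac{\kappa-1}4,\qquad\delta=\frac{\delta_0}J,\qquad h=\frac{\delta^2}{100\kappa J},\qquad \bar n=\Big\lfloor\frac s{2J}\Big\rfloor .$$
Here $\delta_0\le\min(1,g)$ is a small constant. Let $z_0=0$ and
$$z_a=z_*+(2g-\delta)\cos\frac{\pi(a-1)}{J-1},\qquad a=1,\dots,J.$$
Let $\ell_a$ be the Lagrange weights, so that $\sum_{a=1}^J\ell_aq(z_a)=q(0)$ for every polynomial $q$ of degree less than $J$. Their signs alternate, and so
$$1\le\Lambda:=\sum_{a=1}^J|\ell_a|=T_{J-1}\Big(\frac{z_*}{2g-\delta}\Big)\le C\rho^{-J}.\tag{9}$$

A parameter $\theta$ consists of integers $n_1,\dots,n_J,n_*\ge2$ and positive semidefinite $2\times2$ matrices $W_0,\dots,W_J$. We fix $W_*=(g^2/z_*)I$. For $a\in\{1,\dots,J,*\}$, let $\Psi_a$ be an $m\times n_a$ standard Gaussian matrix, and let $\Psi_a'$ be its first two columns. Let $\Psi_0'$ be a further $m\times2$ standard Gaussian matrix, all these matrices being independent. The data are
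$$Z=(\sqrt{z_a}\,\Psi_a)_{a\ne0},\qquad Y=\sum_a\Psi_a'W_a^{1/2}.$$
The rows of $(Y,Z)$ are independent with a common covariance $\Sigma_\theta$, and the conditional covariance of a row of $Y$ given $Z$ is $W_0$. Write $\mathsf Q_\theta$ for the law of $(Y,ZZ^T)$, and $\mathsf Q_\mu=\int\mathsf Q_\theta\,d\mu(\theta)$.

Call $\theta$ *admissible* if $\sum_an_a=s$ and, for $1\le a\le J$,
$$\bar n/2\le n_a\le\bar n,\qquad\|W_a\|_2\le9h,\qquad\|W_0-(z_*-g^2/z_*)I\|_2\le3h.$$
Let $\Sigma^\circ$ be the covariance with the same multiplicities, $W_1=\dots=W_J=0$ and $W_0=(z_*-g^2/z_*)I$. Its eigenvalues are among $z_*\pm g$, $z_*$ and $z_1,\dots,z_J$, all of which lie in $[1+\delta,\kappa-\delta]$. Moreover,
$$\|\Sigma_\theta-\Sigma^\circ\|_2\le12Jh+\sqrt{9\kappa Jh}\le\delta.\tag{10}$$
Admissible parameters therefore satisfy Condition 1. As in (6), the precision entry between the two $Y$ variables is $\omega_{12}=-(W_0)_{12}/\det W_0$, with $1\le\det W_0\le\kappa^2$.

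**Lemma 4.** *Let $\pi_0,\pi_1$ be priors on admissible parameters, with $\omega_{12}=0$ under $\pi_0$. Under $\pi_1$, suppose that either $\mathbb E\omega_{12}^2\ge1/d$, or $|\omega_{12}|\ge\beta$ almost surely. If*
$$\int\big(\sqrt{d\mathsf Q_{\pi_0}}-\sqrt{d\mathsf Q_{\pi_1}}\big)^2\le\varepsilon\le d^{-2},$$
*then $K^*(m)\ge c\,\varepsilon^{-1}\log p$.*

*Proof.* Replace $Z$ by $ZO$, where $O$ is Haar orthogonal. The conditional law of $ZO$ depends only on $ZZ^T$, so the Hellinger bound also holds for the observed data.

We first show that all other entries of the rotated precision matrix have mean square at least $c/d$. In $(\Sigma^\circ)^{-1}$, each $Y$ row has norm $g/(z_*^2-g^2)$ on the $Z$ coordinates. The $Z$ block is diagonal and contains each $1/z_a$ at least $\bar n/2$ times. Its Frobenius distance from the multiples of $I$ is therefore at least $c\sqrt s$. By (10), the two precision matrices differ by at most $\delta$ in spectral norm. For small $\delta_0$, both lower bounds thus persist for $\Sigma_\theta^{-1}$, up to a factor of two. The claim follows from the identities
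$$\mathbb E(x^TO)_l^2=\frac{\|x\|^2}s,\qquad\mathbb E(O^TMO)_{ll'}^2=\frac{\min_y\|M-yI\|_F^2}{(s-1)(s+2)}\qquad(l\ne l',\ M=M^T).$$

Now take $p_0=\lfloor p/(d+1)\rfloor\ge\sqrt p/2$ independent blocks, and make the remaining variables independent standard normals. Give each block an independent fair bit. For each subpopulation and block, draw a new rotation and a new parameter from the prior selected by that bit. Put $K=\lfloor(\log p_0)/(4\varepsilon)\rfloor\ge cd^2\log p$. Squared precision entries lie in $[0,1]$. By Chernoff's bound, Condition 2 holds and $E$ determines all the bits, except with probability $p^2e^{-cK/d}$, provided that $c_0$ is small.

By Le Cam's inequality (Tsybakov, 2009, Lemma 2.3), the Bayes error for one bit is at least $\frac14(1-\varepsilon/2)^{2K}\ge\frac14p_0^{-1/2}$. The blocks are independent, so all bits are recovered with probability at most $e^{-\sqrt{p_0}/4}$. Every estimator thus has worst-case error at least $1-e^{-\sqrt{p_0}/4}-p^2e^{-cK/d}>1/4$. Hence $K^*(m)>K$. ∎

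For $t=(t_1,t_2)\in\mathbb R^{m\times2}$ and a positive semidefinite $m\times m$ matrix $T$, define
$$P(z)=\det(I+zT),\qquad R(z)=t^T(I+zT)^{-1}t,\qquad P_a=P(z_a).$$
We use the coordinates
$$W_a=\begin{pmatrix}w_{a0}+w_{a1}&w_{a2}\\w_{a2}&w_{a0}-w_{a1}\end{pmatrix},\qquad R(z_a)=\begin{pmatrix}r_{a0}+r_{a1}&r_{a2}\\r_{a2}&r_{a0}-r_{a1}\end{pmatrix}.$$
Integrating over one Gaussian column at a time gives
$$\varphi_\theta:=\mathbb E\,e^{\mathrm i\operatorname{tr}(t^TY)-\operatorname{tr}(TZZ^T)/2}=\prod_{a\ne0}P_a^{-n_a/2}\exp\Big(-\sum_a\sum_{i=0}^2w_{ai}r_{ai}\Big).\tag{11}$$
This Fourier–Laplace transform determines a finite signed measure on $(Y,ZZ^T)$.

Both lower bounds perturb the parameter $\theta^\circ$ given by $n_a=\bar n$ and $W_a=4hI$ for $1\le a\le J$, with $n_*=s-J\bar n$ and $W_0=(z_*-g^2/z_*)I$. It remains admissible if each $w_{0i}$ changes by at most $h$ and each $w_{ai}$, $1\le a\le J$, changes by an amount in $[-h,2h]$.

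**Lemma 5.** *Let $G(x)=\prod_{a=1}^j(1+y_ax)$ with $|y_a|\le1$, and let $N\ge1$. Then $1/G=A+B/G$, where $A$ is a polynomial of degree less than $N$, and $B$ has terms only in degrees $N,\dots,N+j-1$. The coefficients of $x^k$ in $A$ and $B$ have modulus at most $4^j2^k$.*

*Proof.* Let $A$ be the Taylor polynomial of $1/G$, and let $B=1-GA$. The coefficients of $A$ are bounded by those of $(1-x)^{-j}$, and hence by $2^{j+k}$. The coefficients of $G$ have total modulus at most $2^j$. ∎

### 5.3 Proof of the Lower Bound in Theorem 1

Take $J=m+1$. The assumption on $m$ says that $d\rho^m\ge\log^8d$.

*Step 1: symbols.* Place a compactly supported signed measure on shifts of $\theta^\circ$. By (11), the resulting mixture has transform $\varphi_{\theta^\circ}$ times a factor, which we call the *symbol* of the measure. Convolution multiplies symbols. We use three operations.

- Differentiation in $w_{ai}$ multiplies the symbol by $r_{ai}$.
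- A *move* at $a$ lowers $n_a$ by two and raises $n_*$ by two. The corresponding first difference multiplies the symbol by $\nabla_a=P_a/P_*-1$.
- Lowering $n_*$ by two multiplies the symbol by $P_*$. This leaves the admissible set, and will be used only in remainder terms.

*Step 2: an identity.* Diagonalize $T$, with eigenvalues $\tau_l$. By the Cauchy–Binet formula, $\det R(z)$ is a linear combination of the functions $\{(1+z\tau_l)(1+z\tau_{l'})\}^{-1}$ with $l<l'$. Thus both $P$ and $P\det R$ are polynomials of degree at most $m$. Write $\Delta_a=\det R(z_a)=r_{a0}^2-r_{a1}^2-r_{a2}^2$. Then
$$\sum_{a=1}^J\ell_aP_a=1,\qquad\sum_{a=1}^J\ell_aP_a\Delta_a=\Delta_0 .$$
Put $\nabla=\sum_{a=1}^J\ell_a\nabla_a$ and $\mathcal E=\sum_{a=1}^J\ell_a(\nabla-\nabla_a)\Delta_a$. Since $\sum_a\ell_a=1$, we obtain
$$P_*=(1+\nabla)^{-1},\qquad\sum_{a=1}^J\ell_a\Delta_a-\Delta_0=P_*\mathcal E.\tag{12}$$
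The left side of the second identity is a linear combination of the squares $r_{ai}^2$. Write it as $q_1-q_0$ by separating positive and negative coefficients. All coefficients of $q_0$ and $q_1$ lie in $[0,\Lambda]$. The term $r_{02}^2$, which corresponds to the edge being tested, has coefficient one in $q_1$ and zero in $q_0$.

*Step 3: spherical shifts.* Let $b=h/\sqrt\Lambda$ and $\nu=2(J+1)$, and define
$$F_n(x)=\sum_{k\ge0}\frac{x^k}{4^kk!\,(n)_k},$$
where $(n)_k$ is the rising factorial. Let $q=\sum q_{ai}r_{ai}^2$ have coefficients in $[0,\Lambda]$, and let $n\ge\nu$. Shift each $w_{ai}$ by $b\sqrt{q_{ai}}$ times its own coordinate of a uniform unit vector in $\mathbb R^{2n}$. This probability measure has symbol $F_n(b^2q)$, and all its shifts have modulus at most $h$.

Since $F_\nu^{(j)}=F_{\nu+j}/\{4^j(\nu)_j\}$, Taylor's formula and (12) give
$$F_\nu(b^2q_1)=\sum_{j=0}^Nc_j\,\Phi_j\,(b^2\mathcal E)^jP_*^j,\qquad c_j=\frac1{4^jj!\,(\nu)_j}\le\frac1{4^jj!^2}.\tag{13}$$
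Here $\Phi_j=F_{\nu+j}(b^2q_0)$ for $j<N$, and
$$\Phi_N=\int_0^1N(1-x)^{N-1}F_{\nu+N}\big(b^2\{(1-x)q_0+xq_1\}\big)\,dx.$$
Each $\Phi_j$ is the symbol of a probability measure. For $j<N$, that measure leaves $w_{02}=0$.

*Step 4: smoothing.* Let $L=\bar n/8$ and $M=3N$, where $N$ is the largest integer with $1296\Lambda M/L\le1/16$. By (9), $N\ge cd\rho^m/m\ge c\log^7d$. For $n=1,\dots,M$, put $\sigma_n=n^{-2/3}/(3M^{1/3})$, so that $\sum_n\sigma_n\le1$.

Define a probability measure $\psi$ on shifts as follows, with all choices independent. For $1\le a\le J$, shift each $w_{ai}$ by a sum of $M$ uniform variables on the intervals $[0,h\sigma_n]$. Let the number of moves at $a$ be a sum of $M$ uniform variables on the sets $\{0,\dots,\lfloor L\sigma_n\rfloor\}$.

The derivative of the $n$th continuous factor has norm $2/(h\sigma_n)$. The difference of the $n$th discrete factor has norm at most $2/(L\sigma_n)$. In each coordinate, assign successive operations to successive factors. Applying any $k\le M$ derivatives and $k'\le M$ differences to $\psi$ then gives a measure of norm at most
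$$(6M^{1/3}/h)^k\,(6M^{1/3}/L)^{k'}\,(k!\,k'!)^{2/3}.$$
Each monomial of $\mathcal E$ consists of two derivatives and one difference, with indices $1\le a\le J$. Its coefficients have total modulus at most $6\Lambda^2$, and those of $\nabla$ have total modulus $\Lambda$. For $j\le N$ and $j+k\le M$ we have $(2j)!\,(j+k)!\le8^jj!^3(2M)^k$. Identifying symbols with the corresponding operations, we conclude that
$$c_j\big\|(b^2\mathcal E)^j\nabla^k\psi\big\|\le(1296\Lambda M/L)^{j+k}\le16^{-j-k}.\tag{14}$$
These measures make at most $L+M\le\bar n/4$ moves at each $a$. After convolution with the spherical shifts, they are still supported on admissible parameters.

*Step 5: the priors.* Apply Lemma 5 to $(1+x)^j$. By (12), $P_*^j=A_j(\nabla)+P_*^jB_j(\nabla)$, where $A_0=1$ and $B_0=0$. Define measures on parameters, centered at $\theta^\circ$, by
$$\pi=F_\nu(b^2q_1)\,\psi,\qquad\mu=\sum_{j<N}c_j\Phi_j(b^2\mathcal E)^jA_j(\nabla)\,\psi.$$
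The measure $\pi$ is a prior on admissible parameters. The signed measure $\mu$ is supported on admissible parameters with $\omega_{12}=0$. Its $j=0$ term is a probability measure. The other terms have mass zero and, by (14), total norm at most $\sum_{j\ge1,\,k\ge0}4^{-j}8^{-k}<1/2$. Thus $\mu=\mu_+-\mu_-$ has mass one, and $\|\mu_-\|\le1/2$.

By (13) and uniqueness of the transform, $\mathsf Q_\pi-\mathsf Q_\mu$ is the mixture over the signed measure
$$\sum_{1\le j<N}c_j\Phi_j(b^2\mathcal E)^jP_*^jB_j(\nabla)\,\psi+c_N\Phi_N(b^2\mathcal E)^NP_*^N\,\psi .$$
The operation $P_*^j$ preserves norms and leaves $n_*\ge s/2-2N\ge2$, so this mixture is well defined. At most $3N=M$ differences occur in any term. By (14),
$$\|\mathsf Q_\pi-\mathsf Q_\mu\|\le\sum_{j\ge1}\sum_{k\ge N}4^{-j}8^{-k}+16^{-N}\le8^{-N}.$$
Set $\pi_0=\mu_+/\|\mu_+\|$ and $\pi_1=(\pi+\mu_-)/\|\mu_+\|$. These are probability measures, and the squared Hellinger distance between their mixtures is at most $8^{-N}\le d^{-2}$. Under $\pi$ we have $\mathbb Ew_{02}^2=b^2/(2\nu)$. Hence, for large $d$,
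$$\mathbb E_{\pi_1}\omega_{12}^2\ge\frac{b^2}{3\nu\kappa^4}\ge\frac{c\rho^m}{m^7}\ge\frac1d .$$
Lemma 4 gives $K^*(m)\ge c\,8^N\log p$, and therefore $\mathcal L(m)\ge cd\rho^m/m$. ∎

### 5.4 Proof of Theorem 2(i)

Put $b=\kappa^2\beta$. Let $J$ be the largest integer with $\beta\rho^{-J}J^3\le c'$, where $c'$ is small enough that (9) gives $b\Lambda\le h$. Then $J=D-O(\log\log d)$, so $J\asymp\log d$. Put $N=m+J^2$. By the assumption $m\le cd$, we may take $N/d$ to be below any given constant.

*Step 1: a path of models.* For $|u|\le b$, obtain $\theta_u$ from $\theta^\circ$ by setting $w_{02}=u$ and $w_{a2}=-u\ell_a$ for $1\le a\le J$. These parameters are admissible. Let $\pi_0$ be the point mass at $\theta_0$, and let $\pi_1$ be uniform on $\{\theta_b,\theta_{-b}\}$. Then $|\omega_{12}|\ge\beta$ under $\pi_1$.

The interpolation error of $z\mapsto(1+z\tau)^{-1}$ at zero is
$$1-\sum_{a=1}^J\frac{\ell_a}{1+z_a\tau}=\prod_{a=1}^J\frac{z_a\tau}{1+z_a\tau}.$$
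With $V_a=I-(I+z_aT)^{-1}$, equation (11) therefore gives
$$\varphi_{\theta_u}=\varphi_{\theta_0}e^{-u\chi},\qquad\chi=t_1^TV_1\cdots V_J\,t_2 .$$
Let $y_a=z_a/z_*-1\in(-1,1)$. Then
$$V_a=V_*\{I+y_a(I+z_aT)^{-1}\}=(1+y_a)V_*(I+y_aV_*)^{-1}.$$
Writing $A_k,B_k$ for the coefficients in Lemma 5, we obtain
$$V_1\cdots V_J=\prod_{a=1}^J(1+y_a)\sum_kA_kV_*^{J+k}+\sum_kB_kV_*^{J+k}\prod_{a=1}^J\{I+y_a(I+z_aT)^{-1}\}.\tag{15}$$

*Step 2: representing $\chi$.* Weight the underlying Gaussian variables by the integrand of (11), divided by its mean. This complex weight factorizes over columns. A column $\xi$ of $\Psi_a$ that does not enter $Y$ has weighted second moment $(I+z_aT)^{-1}$.

Choose a group of $\lfloor d/10\rfloor$ such columns from $\Psi_*$, and one such column $\xi_a$ from each of $\Psi_1,\dots,\Psi_J$. Let $H_k$ be the average of the products of $k$ matrices $I-\xi\xi^T$, over ordered tuples of distinct columns in the group. In (15), replace each $V_*^k$ by $H_k$ and each $(I+z_aT)^{-1}$ by $\xi_a\xi_a^T$. The resulting random matrix $\mathcal M$ does not depend on $(t,T)$, and its weighted mean is $V_1\cdots V_J$.

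Lemma 3, applied entrywise with $r=m$, gives $\mathbb E\|H_k\|_F^2\le m^2x^k$ for $k\le3N$, where $x=CN/d\le1/16$. Also $\mathbb E(I+y_a\xi_a\xi_a^T)^2\preceq(m+5)I$. By independence and Lemma 5,
$$(\mathbb E\|\mathcal M\|_F^2)^{1/2}\le2m\,8^Jx^{J/2}\{1+2^{-N}(m+5)^{J/2}\}\le m\,(CN/d)^{J/2}.$$
The last step uses $\log(m+5)\le\log6+\sqrt m$ and $J\sqrt m\le N/2$.

Since $W_0\succeq I$, we may represent $Y$ so that it contains an independent summand $\frac12\sum_{l=1}^4e^{(l)}$, where the $e^{(l)}$ are standard Gaussian $m\times2$ matrices. Each has weighted mean $\mathrm it/2$. Construct four copies $\mathcal M_l$ from disjoint sets of columns, and put
$$S_l=4\,(e^{(l)}_1)^T\mathcal M_l\,e^{(l)}_2 .$$
The $S_l$ are independent and identically distributed, and each has weighted mean $-\chi$. For $j\le4$, the signed measure
$$\mathbb E_{\theta_u}\big[S_1\cdots S_j\,\mathbf 1\{(Y,ZZ^T)\in\cdot\,\}\big]$$
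thus has transform $(-\chi)^j\varphi_{\theta_u}$. Since $m^2\le d^2\le C^J$,
$$v:=b^2\,\mathbb ES_1^2=16b^2\,\mathbb E\|\mathcal M\|_F^2\le(CN/d)^J .$$

*Step 3: the Hellinger distance.* Taylor's formula gives
$$\tfrac12(\varphi_{\theta_b}+\varphi_{\theta_{-b}})=\varphi_{\theta_0}+\tfrac12b^2\chi^2\varphi_{\theta_0}+\tfrac1{12}\int_{-b}^b(b-|u|)^3\chi^4\varphi_{\theta_u}\,du .$$
By Step 2, $\mathsf Q_{\pi_1}=(1+\phi)\mathsf Q_{\pi_0}+\varrho$, where $\phi=\frac12b^2\,\mathbb E_{\theta_0}[S_1S_2\mid Y,ZZ^T]$. Here $\|\phi\|_{L^2(\mathsf Q_{\pi_0})}\le v/2$ and $\|\varrho\|\le v^2/24$.

Compare both laws with $(1+\phi)_+\mathsf Q_{\pi_0}$, using $(\sqrt x-\sqrt y)^2\le|x-y|$ and $|\sqrt{(1+\phi)_+}-1|\le|\phi|$. Their squared Hellinger distance is at most
$$2\|\varrho\|+2\|\phi\|_{L^2}^2\le v^2\le(CN/d)^{2J}.$$
This is at most $d^{-2}$ when $N/d$ is small enough. Lemma 4 now gives
$$\mathcal L(m)\ge2J\log(d/m)-2J\log(1+J^2/m)-C\log d .$$
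The middle term is $O(\log d)$ if $m\ge J^2$, and $O(\log(d/m)\log\log d)$ otherwise. Substituting $J=D-O(\log\log d)$ completes the proof. ∎

## References

Ásgeirsson, L. (1937). Über eine Mittelwertseigenschaft von Lösungen homogener linearer partieller Differentialgleichungen 2. Ordnung mit konstanten Koeffizienten. *Math. Ann.* 113.

Bhowal, S. R., Paul, D., Basak, G. K. and Das, S. (2026). Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76.

Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. *Biometrika* 98.

Honorio, J., Jaakkola, T. and Samaras, D. (2012). On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv preprint.

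Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Ma, J. and Michailidis, G. (2016). Joint structural estimation of multiple graphical models. *J. Mach. Learn. Res.* 17.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* 34.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5.

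Saegusa, T. and Shojaie, A. (2016). Joint estimation of precision matrices in heterogeneous populations. *Electron. J. Stat.* 10. arXiv:1601.00142.

Tran, N., Abramenko, O. and Jung, A. (2020). On the sample complexity of graphical model selection from non-stationary samples. *IEEE Trans. Signal Process.* 68. arXiv:1701.04724.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhang, Q., Zheng, Y. and Honorio, J. (2021). Meta learning for support recovery in high-dimensional precision matrix estimation. *ICML*. arXiv:2006.12598.
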